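# On the Limits of Network-GIANT: Condition-number-free convergence and the price of network size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network-GIANT is a fully distributed Newton-type method for $\mu$-strongly convex, $L$-smooth local losses. Das, Schenato and Dey explained its speed by assuming that the arithmetic and harmonic means of the local Hessians always differ by at most $\gamma<\mu$. Their step sizes nevertheless shrink with $\kappa=L/\mu$. We study how far this assumption can be pushed for a constant step size on a fixed undirected network of $N$ nodes, with symmetric doubly stochastic weights of spectral parameter $\sigma$. We prove that it removes $\kappa$ altogether: the method converges globally at a linear rate determined by $g=\gamma/\mu$ and the weights. We also prove that the network size takes the place of $\kappa$: on every network and for every step size, the worst-case convergence time is at least $gN/4$. The bounds match up to constants in four settings. The optimally tuned convergence time is of order $(1+gN)/(1-\sigma)^2$ in the worst case over networks, $1+gN$ on expanders, and $N^{2/D}+gN$ on lazy $D$-dimensional tori. It is of order $1/(1-\sigma)+gN/\sqrt{1-\sigma}$ in the worst case over bounded-degree graphs with lazy uniform weights. On a general network, the bounds leave a gap of at most the order of $g$ times a random-walk hitting time.

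## I. Introduction

In fully distributed optimization, $N$ nodes minimize the average of their private losses by exchanging vectors with their neighbours. Gradient tracking achieves linear convergence with a constant step size [4], [5]. Its exact worst-case rate in terms of $\kappa$ and $\sigma$ was recently given by Tian, Chai and Xu [6]. Like gradient descent, it needs a number of iterations at least proportional to $\kappa$.

Second-order information can remove this dependence when the local Hessians are similar. GIANT [3] does so with a central server. Network-DANE [7] and SONATA [8] work over graphs, assuming that every local Hessian is close to the global one. Their guarantees of this kind use either several consensus rounds per iteration or a value of $\sigma$ that is small in terms of $\kappa$.

Network-GIANT [2] multiplies the gradient tracker by the inverse local Hessian and uses one consensus round per iteration. Das, Schenato and Dey [1] proved global linear convergence for
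$$\eta<\frac{(1-\sigma)^2}{2(2-\sigma)(\kappa+2\kappa^{7/2})}$$
(an earlier version has $\kappa+\kappa^3$). A heavy-ball variant is analysed in [9]. Assuming that the harmonic mean of the Hessians is within $\gamma<\mu$ of the arithmetic mean, [1] also gives the asymptotic rate $1-\eta(1-\gamma/\mu)$. This expression is free of $\kappa$, but the admissible $\eta$ is not. The experiments in [1] further suggest that, at fixed $\sigma$, performance does not depend on $N$.

Two questions follow. Does the Hessian approximation assumption give a convergence time free of $\kappa$? Can it give one free of $N$? We show that the answers are yes and no, respectively.

### Contributions

- We prove global linear convergence with a step size and a rate independent of $L$, for $\gamma\le\mu$ and any connected network (Theorem 1).
- We prove a lower bound on every network, which includes the term $gN$ (Theorem 2). It comes from a scalar instance with a single non-quadratic node.
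- We show that a long cycle attached to the network multiplies this term by the length of the cycle, even for scalar quadratics (Theorem 3).
- We deduce matching bounds for four families of networks (Corollary 1). On lazy rings and two-dimensional tori, any $\gamma\le\mu$ costs only a constant factor. This fails in three or more dimensions.

Our network parameter measures how quickly a random walk spreads. Vogels, Hendrikx and Jaggi [10] used a related idea for decentralized stochastic gradient descent.

## II. Problem Formulation

The nodes seek the minimizer $x^\star$ of $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^n$, where $N\ge2$.

**Assumption 1.** The weight matrix $W$ is symmetric, nonnegative and doubly stochastic. Its positive off-diagonal entries are the edges of the graph. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$.

We put $\sigma=\max\{|\lambda_2|,|\lambda_N|\}$ and $J=\mathbf 1\mathbf 1^T/N$.

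**Assumption 2.** Each $f_i$ is $C^2$, and $\mu I\preceq\nabla^2f_i\preceq LI$ for some finite $L$.

**Assumption 3** (Assumption 4 of [1]). There is $\gamma\in(0,\mu]$ such that, for all $x_1,\dots,x_N$ and $H_i=\nabla^2f_i(x_i)$,
$$\frac1N\sum_iH_i-\Big(\frac1N\sum_iH_i^{-1}\Big)^{-1}\preceq\gamma I .$$

We write $g=\gamma/\mu$ throughout.

**Remark 1.** In [1] this difference is measured in the Frobenius norm, and the Hessians are also Lipschitz. Our upper bound needs neither condition. Our examples are scalar and have Lipschitz Hessians, so they satisfy both.

Bold letters denote stacked vectors in $(\mathbb R^n)^N$. An $N\times N$ matrix acts on the node index and an $n\times n$ matrix acts on each block, so the two kinds commute. A tuple $H=(H_i)$ acts block-diagonally. We write $\|v\|_A^2=v^TAv$, and $\bar x$ for the average of the blocks of $\mathbf x$. The symbols $\lesssim$ and $\asymp$ hide absolute constants unless stated otherwise.

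## III. Algorithm Description

Let $\nabla_k$ stack the gradients $\nabla f_i(x_{k,i})$, and let $H_k$ be the tuple of Hessians at the same points. We study the recursion analysed in [1]:
$$\mathbf x_{k+1}=W\mathbf x_k-\eta H_k^{-1}\mathbf s_k,\qquad \mathbf s_{k+1}=W\mathbf s_k+\nabla_{k+1}-\nabla_k,\qquad \mathbf s_0=\nabla_0. \tag{1}$$
It satisfies $J\mathbf s_k=J\nabla_k$. The version in [2] mixes after the local update and is not treated here.

Fix $W$ and $g$. Let $r(\eta)$ be the supremum of $\limsup_k\|\mathbf x_k-\mathbf 1x^\star\|^{1/k}$ over all $n$, all $L$, all losses satisfying Assumptions 2 and 3, and all $\mathbf x_0$. The *optimally tuned convergence time* is
$$T^\star=\inf\Big\{\frac1{1-r(\eta)}:\ \eta>0,\ r(\eta)<1\Big\}.$$

Our bounds involve two network parameters,
$$\beta=N\max_i\big((I+W)^{-2}\big)_{ii},\qquad \vartheta=\sup_{t\ge0}\,(t+1)\Big(N\max_i(W^{2t})_{ii}-1\Big),$$
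where $t$ ranges over integers. Define
$$T_0=\frac1{1-\lambda_2}+\frac1{(1+\lambda_N)^2}+g\beta,\qquad T=T_0+g\vartheta. \tag{2}$$
Note that $\beta\ge N/4$, $\vartheta\ge N-1$ and $T\ge1/(1-\sigma)$.

**Remark 2.** The sequence $N(W^{2t})_{ii}-1$ is nonnegative and nonincreasing. Its sum is the mean hitting time of node $i$ for the walk $W^2$ from a uniform start [11, Ch. 2]. Hence $\vartheta$ is at most the largest such hitting time.

## IV. Convergence Analysis

Theorems 1 and 2 below give
$$T_0/3\le T^\star\lesssim T_0+g\vartheta .$$
Theorem 3 shows that the last term cannot be dropped.

### A. Linear Convergence Independent of $L$

Let $\mathcal H$ be the set of tuples $H_i=\int_0^1\nabla^2f_i(a_i+t(b_i-a_i))\,dt$, with $a_i,b_i$ arbitrary. It contains every $H_k$. Also, $\nabla_k-\nabla_l=H(\mathbf x_k-\mathbf x_l)$ for some $H\in\mathcal H$.

We first show that all these tuples are close, on average, to one matrix. Put
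$$\Phi(M,A)=(A-M)A^{-1}(A-M)=A-2M+MA^{-1}M.$$

**Lemma 1.** There is $M\succeq\mu I$ such that $\sum_i\Phi(M,H_i)\preceq180N\gamma I$ for all $H\in\mathcal H$.

*Proof.* Since $\Phi(M,\cdot)$ is matrix convex, it suffices to treat tuples of Hessians. If such a tuple has harmonic mean $B$, then
$$\sum_i\Phi(B,H_i)=\sum_iH_i-NB\preceq N\gamma I. \tag{3}$$
Fix one tuple $H^0$, and let $M$ be its harmonic mean. Partition the nodes into sets $\mathcal A,\mathcal B$ of size at least $N/3$.

Given $H$, form the tuple equal to $H$ on $\mathcal A$ and to $H^0$ on $\mathcal B$. Let $M'$ be its harmonic mean. Its arithmetic mean is at most $M'+\gamma I\preceq2M'$, so
$$\sum_{\mathcal B}(H_i^0)^{-1}\succeq|\mathcal B|^2\Big(\sum_{\mathcal B}H^0_i\Big)^{-1}\succeq\frac N{18}M'^{-1}\succeq\frac1{18}\sum_{\mathcal A}H_i^{-1}.$$
Let $v$ be a unit vector. Applying (3) to $H^0$ and to the mixed tuple, the triangle inequality gives
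$$\sum_{\mathcal B}\|(M-M')v\|^2_{(H_i^0)^{-1}}\le4N\gamma.$$
Therefore $\sum_{\mathcal A}\|(M-M')v\|^2_{H_i^{-1}}\le72N\gamma$. Another use of (3) gives
$$\sum_{\mathcal A}\|(H_i-M)v\|^2_{H_i^{-1}}\le(1+\sqrt{72})^2N\gamma\le90N\gamma.$$
Exchange $\mathcal A$ and $\mathcal B$ and add. ∎

In the rest of this subsection and in Appendix I, we use the coordinates $M^{1/2}x$. This preserves (1) and the norms $\|\mathbf x\|_H$ and $\|\mathbf s\|_{H^{-1}}$. Put $\Lambda=\mu M^{-1}\preceq I$ and $D_i=H_i-2I+H_i^{-1}\succeq0$. Every $H\in\mathcal H$ now satisfies
$$\Lambda\preceq H_i,\qquad H_i^{\pm1}\preceq2I+D_i,\qquad \sum_iD_i\preceq180gN\Lambda. \tag{4}$$
In particular, using also the arithmetic–harmonic mean inequality,
$$\tfrac1{182}I\preceq\tfrac1N\textstyle\sum_iH_i^{\pm1}\preceq182I. \tag{5}$$

The Hessian norms vary with time and do not commute with $W$. We enclose them between fixed norms that do. Let $\chi(y)=y^{1/2}+y^{-1/2}$. For eigenvalues $\lambda$ of $W$ and integers $m\ge1$, define
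$$\omega(\lambda)=\begin{cases}1+T(1-\lambda),&\lambda\ge0,\\ T(1+\lambda)^2,&\lambda<0,\end{cases}\qquad p_m(\lambda)=\begin{cases}\omega(\lambda)\,\chi\big(m\omega(\lambda)/T\big),&\lambda\ge0,\\ \omega(\lambda),&\lambda<0.\end{cases}$$
Then $p_m\ge\omega\ge1$. Put $\Omega=\Lambda+\omega(W)^{-1}$ and $\Omega_m=p_m(W)\Omega$.

**Lemma 2.** For all $H\in\mathcal H$, all $m\ge1$ and all $\mathbf x$,
$$\|\mathbf x\|_\Omega\lesssim\|\mathbf x\|_H\lesssim\|\mathbf x\|_{\Omega_m},\qquad \|\mathbf x\|_{\Omega_m^{-1}}\lesssim\|\mathbf x\|_{H^{-1}}\lesssim\|\mathbf x\|_{\Omega^{-1}}.$$

*Proof.* The second chain is dual to the first, so we prove the first.

For a positive function $q$ on the spectrum, let $Q=q(W)^{-1/2}$ and $\mathbf x=Q\mathbf z$. By Cauchy–Schwarz and (4),
$$\|\mathbf x\|_D^2\le\sum_i(Q^2)_{ii}\sum_jz_j^TD_iz_j\le180\,gN\max_i\big(q(W)^{-1}\big)_{ii}\;\|\mathbf x\|^2_{q(W)\Lambda}. \tag{6}$$

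We claim that $gN(q(W)^{-1})_{ii}\lesssim1$ for $q=p_m$ and for $q=\omega^2$. Let $\nu_i$ be the spectral measure of $W$ at node $i$. Negative eigenvalues contribute at most $g\beta/T\le1$, since $q\ge\omega$.

For the others, note that $N\nu_i\{\lambda\in[0,1):1-\lambda\le a\}\le8\vartheta a$. When $a\ge1/2$, this follows from $\vartheta\ge N-1$. When $a<1/2$, take $t=\lfloor1/(2a)\rfloor$ in the definition of $\vartheta$ and use $(1-a)^{2t}\ge1/4$. Including the atom at $1$, we get
$$gN\nu_i\{\lambda\ge0:\omega(\lambda)\le y\}\le9y\qquad(y\ge1).$$
Summing over dyadic ranges of $\omega$ bounds the two contributions by constant multiples of $\sum_{j\ge0}1/\chi(m2^j/T)$ and $\sum_{j\ge0}2^{-j}$. Both sums are bounded by absolute constants, which proves the claim.

Now (4) and (6) give
$$\|\mathbf x\|_H^2\lesssim\|\mathbf x\|^2+\|\mathbf x\|^2_{p_m(W)\Lambda}\le\|\mathbf x\|^2_{\Omega_m}.$$

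For the other inequality, split any $\mathbf v$ as $\mathbf v'+\mathbf v''$. Here $\mathbf v'$ is its component in the joint eigenspaces of $W$ and $\Lambda$ on which $\omega\Lambda\ge1$. By (4) and (6),
$$\|\mathbf v'\|^2_{H^{-1}}\le\|\mathbf v'\|^2_{\Lambda^{-1}}\le\|\mathbf v\|^2_{\omega(W)},\qquad \|\mathbf v''\|^2_{H^{-1}}\lesssim\|\mathbf v''\|^2+\|\mathbf v''\|^2_{\omega(W)^2\Lambda}\lesssim\|\mathbf v\|^2_{\omega(W)}.$$
Thus $H^{-1}\preceq C\omega(W)$, that is, $\omega(W)^{-1}\preceq CH$. Together with $\Lambda\preceq H$, this gives $\Omega\preceq(C+1)H$. ∎

**Theorem 1.** There are absolute constants $c,C>0$ such that the following holds under Assumptions 1–3. If $0<\eta\le c/T$, then for every $\mathbf x_0$ and every $k$,
$$\|\mathbf x_k-\mathbf 1x^\star\|_{H_0}\le C\eta^{-3/2}(1-c\eta)^kE,\qquad E=\|\mathbf x_0-\mathbf 1x^\star\|_{H_0}+\|\mathbf s_0\|_{H_0^{-1}}.$$
In particular, $T^\star\lesssim T$.

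*Proof.* See Appendix I. ∎

**Remark 3.** Suppose all nodes have the Hessian $\mathrm{diag}(\mu,L)$. Then Assumption 3 holds for every $\gamma$. The average iterate of first-order gradient tracking performs gradient descent, so its rate is at least $(\kappa-1)/(\kappa+1)$. Theorem 1 therefore proves a global worst-case advantage for Network-GIANT whenever $\kappa\gg T$.

### B. Lower Bounds on Every Network

All our examples have $n=1$. Their second derivatives $H_i\ge\mu$ always satisfy
$$\textstyle\sum_i(H_i-\mu)\le N\gamma. \tag{7}$$
This implies Assumption 3, because the harmonic mean is at least $\mu$. For a constant diagonal $H$, put
$$Q(z)=(zI-W)H(zI-W)+\eta(z-1)H .$$

**Lemma 3.** Suppose $H_i\ge\mu$ satisfy (7), and $Q(z)$ is singular for some complex $z\ne1$. Then $r(\eta)\ge|z|$, and quadratic losses witness this.

*Proof.* Take $\mathbf x\neq0$ with $Q(z)\mathbf x=0$, choosing it real if $z$ is real. Set $\mathbf s=-H(zI-W)\mathbf x/\eta$. Then $(zI-W)\mathbf s=(z-1)H\mathbf x$, so $\mathbf 1^T\mathbf s=\mathbf 1^TH\mathbf x$.

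Let $f_i(y)=H_iy^2/2+b_iy$ with $\mathbf b=\operatorname{Re}(\mathbf s-H\mathbf x)$. Then $x^\star=0$. The pair $\operatorname{Re}(z^k\mathbf x),\operatorname{Re}(z^k\mathbf s)$ solves (1), including its initial condition. ∎

**Theorem 2.** Let $W$ satisfy Assumption 1, and let $0<g\le1$.

(a) For every $\eta$, $r(\eta)\ge\max\{1-\eta,\lambda_2\}$. If $\eta\ge(1+\lambda_N)^2/2$, then $r(\eta)\ge1$. Quadratic losses witness both claims.

(b) If $1/(g\beta)\le\eta<(1+\lambda_N)^2/2$, there are analytic losses satisfying Assumptions 2 and 3 for which (1) has an orbit of period two. On it, $|\bar x_k-x^\star|$ is a positive constant.

(c) If $\eta\ge8\big/\big(gN\max_i\sum_{j\ne i}w_{ij}^2\big)$, quadratic losses witness $r(\eta)\ge1$.

Consequently, $T^\star\ge T_0/3$ and $T^\star\ge gN/4$.

*Proof.* See Appendix II. ∎

**Remark 4.** Suppose some edge weight is bounded below, as for standard weights on bounded-degree graphs. Then (a) and (c) give the bound of order $gN$ on quadratics, so it also limits any local analysis. This does not contradict the experiments in [1]. It shows that the scalability seen there cannot follow from Assumption 3 and $\sigma$ alone.

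### C. A Stronger Lower Bound from a Long Cycle

**Theorem 3.** There are absolute constants $c,\ell_0>0$ with the following property. Let $W$ satisfy Assumption 1, and let $0<g\le1$. Suppose the graph contains a chordless cycle of length $6\ell$, with $\ell\ge\ell_0$, that is joined to the rest of the graph through only one of its nodes. Suppose its edges all have weight $w$. Then
$$T^\star\ge c\,gN\ell/w,$$
even if only scalar quadratic losses are allowed.

*Proof.* See Appendix III. ∎

The example places a region of high curvature and a region of low curvature some distance apart. The delay of diffusion between them produces a slow, growing oscillation.

## V. Analysis on Specific Networks

**Corollary 1.** Let $0<g\le1$.

(a) The supremum of $T^\star$ over all $W$ with given $N$ and $\sigma$ is $\asymp(1+gN)/(1-\sigma)^2$.

(b) If $\sigma\le\sigma_0<1$, then $T^\star\asymp1+gN$, with constants depending on $\sigma_0$.

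(c) On the $D$-dimensional torus of side at least $3$ with edge weights $1/(4D)$, we have $T^\star\asymp N^{2/D}+gN$, with constants depending on $D$.

(d) On a graph of degree at most $d$ with edge weights $1/(2d)$,
$$T^\star\lesssim\frac1{1-\sigma}+\frac{gN}{\sqrt{1-\sigma}},$$
with a constant depending on $d$. An expander with an attached cycle of length $6\ell$, $\ell\ge\ell_0$, has $1-\sigma\asymp\ell^{-2}$ and attains this order. The constants there also depend on the expansion.

*Proof.* See Appendix IV. ∎

**Remark 5.** Part (a) gives the limit of improvement for a step-size rule of the form in [1] that does not involve $L$. Under Assumption 3, the factor $\kappa+2\kappa^{7/2}$ can be replaced by a constant times $1+N\gamma/\mu$, and by nothing of smaller order.

**Remark 6.** A two-dimensional torus and an expander with a cycle of length about $\sqrt N$ both have bounded degree and $1-\sigma\asymp1/N$. For fixed $g$, their convergence times are of order $N$ and $N^{3/2}$, respectively. Thus $N$ and $\sigma$ together do not determine $T^\star$.

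## VI. Conclusions

The Hessian approximation assumption of [1] makes Network-GIANT globally convergent at a rate independent of $L$. Because the assumption controls only an average, a few nodes can hide a curvature mismatch of order $N\gamma$, and the worst-case convergence time pays for it. We determined the order of that time on expanders and tori, and in the worst case over general and bounded-degree networks. We have not determined it on every individual network, where the gap $g\vartheta$ remains.

## Appendix I: Proof of Theorem 1

The proof is a small-gain argument, in the style of [5]. We assume $\eta T\le1/8$ and reduce this constant as needed.

**Step 1: The average iterate.** Put $\mathbf e_k=\mathbf s_k-\mathbf 1\nabla f(\bar x_k)$ and $\varphi_k=\sqrt{N(f(\bar x_k)-f(x^\star))}$. The use of this square root follows [1]. We repeatedly combine (5) with the Cauchy–Schwarz inequality
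$$\Big\|\tfrac1N\textstyle\sum_iA_iv_i\Big\|^2\le\Big\|\tfrac1N\textstyle\sum_iA_i\Big\|_2\;\tfrac1N\textstyle\sum_i\|v_i\|^2_{A_i}\qquad(A_i\succ0). \tag{8}$$
In particular, these give $\varphi_0\lesssim E$.

With $B_k=\frac1N\sum_iH_{k,i}^{-1}$, we have
$$\bar x_{k+1}=\bar x_k-\eta B_k\nabla f(\bar x_k)-\tfrac\eta N\textstyle\sum_iH_{k,i}^{-1}e_{k,i}.$$
By (5), both $B_k$ and $\nabla^2f$ lie between absolute multiples of $I$. For small $\eta$, the preconditioned gradient step therefore multiplies $f-f(x^\star)$ by at most $1-4c_1\eta$, for an absolute $c_1\in(0,1]$. Moreover, $\sqrt{f-f(x^\star)}$ is Lipschitz with an absolute constant. Using (8),
$$\varphi_{k+1}\le(1-2c_1\eta)\varphi_k+C\eta\|\mathbf e_k\|_{H_k^{-1}},\qquad \|\mathbf s_k\|_{H_k^{-1}}\lesssim\|\mathbf e_k\|_{H_k^{-1}}+\varphi_k. \tag{9}$$

**Step 2: Weighted sums.** Let $\rho=1-c_1\eta$ and $\varrho=1-1/(4T)$. For every eigenvalue $\lambda\ne1$ we have $1-|\lambda|\ge1/T$. Hence
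$$\varrho/\rho\le1-\tfrac1{8T},\qquad 1-|\lambda|/\rho\ge1-|\lambda|/\varrho\ge\tfrac34(1-|\lambda|). \tag{10}$$

Put $\mathbf u_k=-\eta H_k^{-1}\mathbf s_k$ for $k\ge0$. For $k<0$, set $\mathbf x_k=\mathbf x_0$, $\nabla_k=\nabla_0$ and $\mathbf u_k=(I-W)\mathbf x_0$. Then $\mathbf x_{k+1}=W\mathbf x_k+\mathbf u_k$ for all integers $k$.

Fix $K\ge0$, and write
$$[a_k]=\Big(\sum_{k\le K}\rho^{-2k}a_k^2\Big)^{1/2}.$$
Sums involving $\mathbf s_k$, $\mathbf e_k$ or $\varphi_k$ start at $k=0$. By Minkowski's inequality, a causal filter $(h_t)_{t\ge0}$ has gain at most $\sum_t|h_t|\rho^{-t}$ in this norm.

Let $\Pi_\lambda$ be the spectral projections of $W$, and define
$$S=[\|\mathbf s_k\|_{H_k^{-1}}],\qquad U_\lambda=[\|\Pi_\lambda\mathbf u_k\|_\Omega],\qquad U^2=\textstyle\sum_\lambda U_\lambda^2.$$
For $k\ge0$, Lemma 2 gives $\|\mathbf u_k\|_\Omega\lesssim\eta\|\mathbf s_k\|_{H_k^{-1}}$. For $k<0$, it gives $\|\mathbf u_k\|_\Omega\le2\|\mathbf x_0-\mathbf 1x^\star\|_\Omega\lesssim E$. Thus
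$$U\lesssim\eta S+\eta^{-1/2}E. \tag{11}$$

For $\lambda\ge0$, write $\delta=\omega(\lambda)/T$, so that $p_m=T\delta\chi(m\delta)$ and $1/T\le\delta\le2$. If $0\le\lambda<1$, then $1-\lambda\le\delta\le2(1-\lambda)$.

**Step 3: The consensus error.** For $\lambda\ne1$,
$$\Pi_\lambda\mathbf x_k=\sum_{t\ge1}\lambda^{t-1}\Pi_\lambda\mathbf u_{k-t}.$$
By (10), this filter has gain $\lesssim1/(1-|\lambda|)$. Let $m_0=\lceil T\rceil$. For $0\le\lambda<1$,
$$p_{m_0}/(1-\lambda)^2\lesssim T^2(T\delta)^{-1/2}\le T^2.$$
For $\lambda<0$, we have $p_{m_0}/(1-|\lambda|)^2=T$. Therefore
$$[\|(I-J)\mathbf x_k\|_{\Omega_{m_0}}]\lesssim TU. \tag{12}$$

**Step 4: Increments at all lags.** We have
$$\Pi_\lambda(\mathbf x_k-\mathbf x_{k-m})=\sum_{t=1}^m\lambda^{t-1}\Pi_\lambda\mathbf u_{k-t}-(1-\lambda^m)\sum_{t\ge1}\lambda^{t-1}\Pi_\lambda\mathbf u_{k-m-t},$$
where the last term is absent for $\lambda=1$. Let $b_m(\lambda)$ be the gain of this filter. By (10),
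$$\varrho^mb_m\lesssim\begin{cases}\min\{m,1/\delta\},&\lambda\ge0,\\ 1/(1+\lambda),&\lambda<0.\end{cases}$$
For $\lambda=1$, this uses $\varrho^mb_m\le m(\varrho/\rho)^m\lesssim\min\{m,T\}$.

Put $v_m=\varrho^{2m}/m^2$. With these weights, the sum of squared increments is a damped form of the classical Gagliardo half-derivative seminorm. For $\lambda\ge0$,
$$\sum_mv_mp_mb_m^2\lesssim T\Big(\delta^{1/2}\sum_{m\le1/\delta}m^{-1/2}+\delta^{-1/2}\sum_{m>1/\delta}m^{-3/2}\Big)\lesssim T.$$
For $\lambda<0$, the same sum is $\lesssim T\sum_m m^{-2}\lesssim T$.

For each $k$ and $m$, choose $H\in\mathcal H$ with $\nabla_k-\nabla_{k-m}=H(\mathbf x_k-\mathbf x_{k-m})$. Lemma 2 gives
$$\|\nabla_k-\nabla_{k-m}\|_{\Omega_m^{-1}}\lesssim\|\mathbf x_k-\mathbf x_{k-m}\|_H\lesssim\|\mathbf x_k-\mathbf x_{k-m}\|_{\Omega_m}.$$
Define $\Gamma_{m,\lambda}=[\|\Pi_\lambda(\nabla_k-\nabla_{k-m})\|_{\Omega^{-1}}]$. Summing over $k$ and $m$, we obtain
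$$\sum_{\lambda}\sum_m\frac{v_m\Gamma_{m,\lambda}^2}{p_m(\lambda)}\lesssim\sum_\lambda\sum_mv_mp_mb_m^2\,U_\lambda^2\lesssim TU^2. \tag{13}$$

**Step 5: The tracking error.** For $\lambda\ne1$, unrolling (1) and summing by parts gives
$$\Pi_\lambda(\mathbf s_k-W^k\mathbf s_0)=\sum_{t\ge0}\lambda^t\Pi_\lambda(\nabla_{k-t}-\nabla_{k-t-1})=\sum_{m\ge1}(1-\lambda)\lambda^{m-1}\Pi_\lambda(\nabla_k-\nabla_{k-m}).$$
We claim that
$$[\|\Pi_\lambda(\mathbf s_k-W^k\mathbf s_0)\|_{\Omega^{-1}}]^2\lesssim T\sum_m\frac{v_m\Gamma^2_{m,\lambda}}{p_m(\lambda)}. \tag{14}$$

For $\lambda<0$, the first expression gives the bound $C\Gamma_{1,\lambda}^2/(1+\lambda)^2=CT\Gamma_{1,\lambda}^2/p_1$, and $v_1\ge9/16$.

For $0\le\lambda<1$, apply Minkowski and Cauchy–Schwarz to the second expression. By (10), the resulting factor is
$$\sum_m\frac{(1-\lambda)^2\lambda^{2m-2}p_m}{v_m}\lesssim T\sum_m\delta\,(m\delta)^2\chi(m\delta)e^{-3m\delta/4}\lesssim T.$$
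This proves (14).

Since $p_1\lesssim T$, Lemma 2 gives $\|\mathbf s_0\|^2_{\Omega^{-1}}\lesssim TE^2$. By (10), it follows that $[\|(I-J)W^k\mathbf s_0\|_{\Omega^{-1}}]\lesssim TE$. Combining this with (13), (14) and Lemma 2,
$$[\|(I-J)\mathbf s_k\|_{H_k^{-1}}]\lesssim TU+TE.$$

Finally, $J\mathbf e_k=JH(I-J)\mathbf x_k$ for some $H\in\mathcal H$. By (5), (8) and Lemma 2,
$$\|J\mathbf e_k\|_{H_k^{-1}}\lesssim\|(I-J)\mathbf x_k\|_{\Omega_{m_0}}.$$
Since $(I-J)\mathbf e_k=(I-J)\mathbf s_k$, equations (11) and (12), with $T\le1/\eta$, yield
$$[\|\mathbf e_k\|_{H_k^{-1}}]\lesssim TU+TE\lesssim\eta TS+\eta^{-3/2}E. \tag{15}$$

**Step 6: Closing the loop.** The first inequality in (9) gives
$$[\varphi_k]\lesssim\eta^{-1/2}E+[\|\mathbf e_k\|_{H_k^{-1}}].$$
The second, with (15), then gives $S\lesssim\eta TS+\eta^{-3/2}E$. The quantity $S$ is finite. So, if $\eta T$ is below an absolute constant, each of $S$, $TU$ and $[\varphi_k]$ is $\lesssim\eta^{-3/2}E$.

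By (5), (12) and Lemma 2,
$$\|\mathbf x_K-\mathbf 1x^\star\|_{H_0}\lesssim\|(I-J)\mathbf x_K\|_{\Omega_{m_0}}+\varphi_K\lesssim\rho^K\eta^{-3/2}E.$$
Since $K$ was arbitrary, the theorem follows. ∎

## Appendix II: Proof of Theorem 2

**(a)** Take $H=\mu I$. On an eigenvector of $W$ with eigenvalue $\lambda$, the matrix $Q(z)$ acts as
$$\mu\big((z-\lambda)^2+\eta(z-1)\big).$$
This is the characteristic polynomial of gradient tracking; see, e.g., [6]. For $\lambda=1$, it has the root $1-\eta$. For $\lambda=\lambda_2$, it changes sign in $(\lambda_2,1)$. For $\lambda=\lambda_N$, it has a root $z\le-1$ when $(1+\lambda_N)^2\le2\eta$. Apply Lemma 3.

**(b)** Let node $i$ attain the maximum defining $\beta$, and let $\mathbf d_i$ be its coordinate vector. The matrix $A=(I+W)^2-2\eta I$ is positive definite. Set
$$\mathbf x=A^{-1}\mathbf d_i,\qquad a=\frac1{2\eta x_i},\qquad \mathbf G=\mu(\mathbf x+ax_i\mathbf d_i),\qquad \mathbf s=\frac\mu\eta(I+W)\mathbf x.$$
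Since $x_i\ge\beta/N$, we have $2a\le gN$. Also, $(I+W)\mathbf s=2\mathbf G$. Hence $\mathbf b=\mathbf s-\mathbf G$ has zero sum.

Define $f_j'(y)=\mu y+b_j$ for $j\ne i$, and
$$f_i'(y)=\mu y+\mu a\Big(y+\frac{x_i}\pi\sin\frac{\pi y}{x_i}\Big)+b_i .$$
Then $\mu\le f_i''\le\mu(1+2a)$, so (7) holds. The minimizer is $x^\star=0$.

At $\pm\mathbf x$, all Hessians equal $\mu$ and the stacked gradient is $\pm\mathbf G+\mathbf b$. Therefore $(-1)^k(\mathbf x,\mathbf s)$ solves (1), including its initial condition. Moreover, $\mathbf 1^T\mathbf x=1/(4-2\eta)>0$.

**(c)** Let $i$ attain the maximum in the statement. Take $H_i=\mu(1+gN)$ and $H_j=\mu$ for $j\neq i$. Put
$$\mathbf h=(I+W)^{-1}\mathbf d_i,\qquad \mathbf y=\mathbf h-h_i\mathbf d_i,\qquad \mathbf x=(I+W)^{-1}\mathbf y.$$
Then $y_i=0$ and $x_i=\mathbf h^T\mathbf y=\|\mathbf y\|^2$. Hence
$$\mathbf x^TQ(-1)\mathbf x\le\mu\|\mathbf y\|^2\big(1-2\eta gN\|\mathbf y\|^2\big).$$
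For $j\ne i$, the $j$th entry of $(I+W)\mathbf y$ is $-h_iw_{ij}$, and $h_i\ge1/2$. Thus $\|\mathbf y\|^2\ge\frac1{16}\sum_{j\ne i}w_{ij}^2$, and $Q(-1)$ is not positive definite. Since $Q(z)\succ0$ for very negative $z$, it is singular at some $z\le-1$. Apply Lemma 3.

Finally, suppose $r(\eta)<1$. By (a) and (b), $\eta<(1+\lambda_N)^2/2$ and $\eta<1/(g\beta)$. Also $1/(1-r(\eta))\ge\max\{1/\eta,1/(1-\lambda_2)\}$. Hence $T^\star$ is at least each of the three terms of $T_0$. ∎

## Appendix III: Proof of Theorem 3

**Step 1: Reduction to a path.** Label the cycle by $\mathbb Z/6\ell\mathbb Z$, with the attaching node at $0$. Consider vectors that are odd on the cycle and zero elsewhere. They form an invariant subspace of $W$, with coordinates $1,\dots,3\ell-1$. On it, $W=I-w\Delta$, where $\Delta$ is tridiagonal with entries $(-1,2,-1)$. The eigenvalues of $\Delta$ are
$$\delta_j=4\sin^2\frac{j\pi}{6\ell}\ge\frac{4j^2}{9\ell^2}.$$

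Let $\mathcal P=\{1,\dots,\ell\}$ and $\mathcal S=\{2\ell,\dots,3\ell-1\}$. For $h\ge1$, set $H_j=h\mu$ on $\mathcal P$ and $H_j=\sqrt h\,\mu$ between $\mathcal P$ and $\mathcal S$. Reflect these values to the other half of the cycle. All other nodes, including those of $\mathcal S$, have $H_j=\mu$. Condition (7) holds whenever
$$h\le h_\ast:=\frac{gN}{4\ell}.$$
The odd subspace is invariant under $H$, and we restrict all matrices to it.

**Step 2: A growing oscillation.** For $\operatorname{Re}\zeta>0$, put
$$z=1+\frac{w\zeta}{\ell^2},\qquad G=(\zeta I+\ell^2\Delta)^{-1},\qquad Z=h^{-1/2}H^{1/2}GH^{-1/2},\qquad \theta=\frac{\eta h\ell^2}w.$$
Then $|z|>1$, and $Q(z)$ is singular exactly when $\det(I+\theta\zeta ZZ^T)=0$.

The Frobenius norm of $G$ is bounded by an absolute constant, since $\sum_j(\ell^2\delta_j)^{-2}\lesssim1$. Let $Z_0$ agree with $G$ on $\mathcal P\times\mathcal S$ and vanish elsewhere. Comparing entries gives $\|Z-Z_0\|_F\lesssim h^{-1/4}$. We use the trace-norm inequality [13, Thm. 3.4]
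$$|\det(I+A)-\det(I+B)|\le\|A-B\|_1\exp(1+\|A\|_1+\|B\|_1).$$
For fixed $\theta$, replacing $Z$ by $Z_0$ thus changes the determinant by $O(h^{-1/4})$. This is uniform in $\ell$ and locally uniform in $\zeta$.

Define $\alpha$ by $2\sinh(\alpha/2)=\sqrt\zeta/\ell$, using principal branches and large $\ell$. For $a\le j$,
$$G_{aj}=\frac{\sinh(a\alpha)\sinh((3\ell-j)\alpha)}{\ell^2\sinh\alpha\,\sinh(3\ell\alpha)}.$$
So $Z_0$ has rank one, and
$$\det(I+\theta\zeta Z_0Z_0^T)=1+\theta\zeta\sum_{a\in\mathcal P,\,j\in\mathcal S}G_{aj}^2.$$
As $\ell\to\infty$, we have $\ell\alpha\to\sqrt\zeta$. The Riemann sums converge locally uniformly, and the determinant tends to $1+\theta\psi(\sqrt\zeta)^2$, where
$$\psi(y)=\frac{\int_0^1\sinh^2(yt)\,dt}{\sinh3y}=\frac{\sinh2y-2y}{4y\sinh3y}.$$

Along the ray $y=te^{i\pi/6}$, we have $\psi(y)=(1+o(1))e^{-y}/(4y)$ as $t\to\infty$. Its argument is therefore unbounded, so $\psi(y_0)$ is nonzero and purely imaginary at some point $y_0$ of the ray. Put $\theta_0=-\psi(y_0)^{-2}>0$. The nonconstant function $1+\theta_0\psi(\sqrt\zeta)^2$ vanishes at $y_0^2$, which has positive real part.

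By Hurwitz's theorem, there are absolute constants $\ell_0,h_0$ such that $\det(I+\theta_0\zeta ZZ^T)$ has a zero with $\operatorname{Re}\zeta>0$ whenever $\ell\ge\ell_0$ and $h\ge h_0$. Choosing $h=\theta_0w/(\eta\ell^2)$ in Lemma 3 gives
$$r(\eta)>1\qquad\text{for}\qquad\frac{\theta_0w}{h_\ast\ell^2}\le\eta\le\frac{\theta_0w}{h_0\ell^2}. \tag{16}$$

**Step 3: Larger steps are slow.** Suppose $\eta>\theta_0w/(h_0\ell^2)$. Take $h=h_\ast$, and put
$$\epsilon=\frac{108w^2}{\eta h_\ast\ell^4}\lesssim\frac w{h_\ast\ell^2}.$$
If $h_\ast$ exceeds an absolute constant $h_1\ge h_0$, then $\epsilon<w\delta_1$.

Let $\mathbf x=(w\Delta-\epsilon I)^{-1}\mathbf 1_{\mathcal S}$. The entries of $\Delta^{-1}$ are $a(3\ell-j)/(3\ell)\ge0$ for $a\le j$. Expanding in powers of $\epsilon$ therefore gives $x_a\ge a\ell/(6w)$ for $a\in\mathcal P$. Hence
$$\mathbf x^TQ(1-\epsilon)\mathbf x\le\mu\ell-\eta\epsilon\mu h_\ast\frac{\ell^5}{108w^2}=0.$$
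Since $Q(1)\succ0$ on the odd subspace, $Q(z)$ is singular for some $z\in[1-\epsilon,1)$. Thus $r(\eta)\ge1-\epsilon$.

**Step 4: Conclusion.** Suppose $h_\ast>h_1$. Steps below the interval in (16) satisfy $1-r(\eta)\le\eta$, by Theorem 2(a). Steps inside it have $r(\eta)>1$. Steps above it are covered by Step 3. So $T^\star\gtrsim h_\ast\ell^2/w$.

If $h_\ast\le h_1$, Theorem 2(a) gives
$$T^\star\ge\frac1{w\delta_1}\gtrsim\frac{\ell^2}w\gtrsim\frac{h_\ast\ell^2}w.$$
In both cases the bound is the claimed one, since $h_\ast\ell^2=gN\ell/4$. ∎

## Appendix IV: Proof of Corollary 1

**(a), (b)** We have $\beta\le N/(1-\sigma)^2$ and $\vartheta\le N/(1-\sigma^2)$. Theorem 1 gives both upper bounds, and Theorem 2 gives the lower bound in (b).

For the lower bound in (a), take $W=(1-\sigma)J+\sigma R$, where the permutation matrix $R$ swaps nodes $1$ and $2$. It has spectral parameter $\sigma$, and $\mathbf d_1-\mathbf d_2$ is an eigenvector with eigenvalue $-\sigma$. Thus $\lambda_N=-\sigma$ and $\beta\ge N/(2(1-\sigma)^2)$. Apply Theorem 2.

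**(c)** Let $\ell=N^{1/D}$. Here $W\succeq0$, so $\beta\asymp N$. The Fourier eigenvalues give $1-\lambda_2\asymp\ell^{-2}$ and, for $t\ge1$,
$$N(W^{2t})_{ii}-1\le\sum_{j\in\mathbb Z^D\setminus\{0\}}e^{-ct|j|^2/\ell^2}.$$
This is $\lesssim(\ell^2/t)^{D/2}$ for $t\le\ell^2$, and $\lesssim e^{-ct/\ell^2}$ for larger $t$. Hence $\vartheta\lesssim N+\ell^2$, and $T\asymp T_0\asymp\ell^2+gN$.

**(d)** Again $W\succeq0$. Write $w=1/(2d)$. We use a standard spectral estimate; its short proof follows the method of [12].

Let $\mathbf v$ be the projection of $\mathbf d_i$ onto the eigenvalues in $[1-y,1)$. Put $a=v_i=\|\mathbf v\|^2$, and suppose $a>0$. The entries of $\mathbf v$ sum to zero, so some entry is at most $a/2$. A shortest path from $i$ to such an entry has length at most $4/a$, because its earlier entries exceed $a/2$. Cauchy–Schwarz along this path gives
$$ya\ge\mathbf v^T(I-W)\mathbf v\ge wa^3/16.$$
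Thus $\nu_i([1-y,1))\le4\sqrt{y/w}$. Integrating,
$$(W^{2t})_{ii}-\frac1N\le\sigma^t\int_{[0,1)}\lambda^t\,d\nu_i\lesssim\frac{\sigma^t}{\sqrt{t+1}}.$$
So $\vartheta\lesssim N/\sqrt{1-\sigma}$, and Theorem 1 gives the upper bound.

For an expander with an attached cycle, let $\mathcal E=\mathbf v^T(I-W)\mathbf v$ for an arbitrary $\mathbf v$, and let $\bar v$ be its mean on the expander. Expansion bounds the sum of $(v_j-\bar v)^2$ over the expander by $C\mathcal E$. Each cycle node then satisfies $(v_j-\bar v)^2\lesssim\ell\mathcal E$. Hence $1-\sigma\gtrsim\ell^{-2}$, and the eigenvalue $1-w\delta_1$ gives the reverse bound. Theorems 2 and 3 now yield $T^\star\gtrsim\ell^2+gN\ell$. ∎
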